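\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Counter-Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{\mathrm{x}}
\newcommand{\ys}{\mathrm{y}}
\newcommand{\us}{\mathrm{u}}
\newcommand{\vs}{\mathrm{v}}
\newcommand{\ds}{\mathrm{d}}
\newcommand{\Mo}{\mathrm{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blackbox}{\hfill\rule{6pt}{6pt}}
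\DeclareMathOperator{\dist}{dist}

\title{Asymptotically Exact Decomposition of Two-Player Task-Sequencing Games in Hamilton-Jacobi Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value decomposition extends Hamilton-Jacobi reachability (HJR) to composite tasks.
When $N$ sub-tasks may be performed in any order, however, the exact decomposition uses a value function for each of their $2^N$ subsets.
We show that, to leading order in $N$, the two-player problem splits into $N$ single-task problems coupled only through one function of the state.
We consider time-invariant nonlinear dynamics with an adversarial disturbance.
The sub-tasks are announced and performed one at a time, can be completed in bounded time, and start and end in a compact set.
We assume that the controller can steer between any two states of this set in bounded time, and that the set has covering exponent $\nu$ with respect to the steering time.
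We prove that the least guaranteed completion time equals a Kantorovich-type dual value up to an additive error $O(N^{1-1/(\nu+3)})$.
We also give a randomized controller that solves $O(N^2)$ single-task problems during execution and, with high probability, exceeds that time by at most an error of the same order against every disturbance.
Counter-examples show that fixing the order in advance can lose an arbitrarily large factor, and that the duality gap can be as large as $N^{1-1/\nu}$.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi reachability (HJR) certifies that a controller can reach targets and avoid obstacles under worst-case disturbances \cite{mitchell,fisac}.
A recent line of work treats composite tasks by expressing their value functions through those of simpler tasks \cite{sharpless,hirsch-dual,hirsch-gra}.
For two-player games, Hirsch, Sharpless, and Herbert \cite{hirsch} proved a general rule of this kind and derived two algorithms from it.
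Under nested constraints, $N$ targets in a prescribed order take $N$ reach-avoid computations.
If the order is free, their algorithm takes $2^N-1$.

This growth confines the second algorithm to small $N$, and there is little hope for an efficient exact method.
Already on finite graphs, the game of visiting $N$ target sets is PSPACE-complete, and both players can need exponential memory \cite{bose}.
Nor can one choose a good order first and then use the sequential algorithm.
The disturbance influences where each sub-task ends, and hence which sub-task should come next.

In this note, we remove the exponential growth at a vanishing cost per sub-task.
We replace each target by a whole sub-task, such as picking up a load and delivering it under constraints of its own.
The controller announces the sub-tasks and performs them one at a time.
We assume that the dynamics are time-invariant, that each sub-task can be completed in bounded time, and that the controller can steer in bounded time within a compact hand-over set of covering exponent $\nu$.
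Our first result (Theorem \ref{thm:value}) is that the least guaranteed completion time is
\begin{equation}\label{eq:intro}
    T=\sup_{\psi}\sum_{i=1}^N m_i(\psi)+O\big(N^{1-\frac{1}{\nu+3}}\big).
\end{equation}
Here $\psi$ ranges over a class of potentials on the hand-over set, and $m_i(\psi)$ comes from a game involving sub-task $i$ alone.
Our second result (Theorem \ref{thm:control}) is a controller that attains this time, with high probability, using $O(N^2)$ single-task computations.
The sub-tasks may all be different, and no distribution on them is assumed.
Both results also allow precedence chains of bounded length.

Without a disturbance, our problem is of the kind studied by Gilmore and Gomory \cite{gilmore}, and it contains the stacker crane problem.
The closest precursor of \eqref{eq:intro} known to us is due to Treleaven, Pavone, and Frazzoli \cite{treleaven}, who showed that a matching bound is asymptotically tight for random Euclidean stacker crane instances.
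They match end points to start points and splice the resulting cycles, which is impossible when an adversary chooses the end points during play.
For finitely many states and a fixed number of repeated tasks, long-run guarantees against an adversary are the subject of approachability theory and multi-mean-payoff games \cite{blackwell,shimkin,velner}.
Here each sub-task occurs only once.

Our controller combines two older ideas.
It is greedy with respect to randomly perturbed costs, as in online matching and online learning \cite{kvv,kalai}.
It also raises a potential monotonically, as in real-time search and energy games \cite{korf,brim}.
The new point is that the perturbation turns the number of unfinished sub-tasks into the dual objective in \eqref{eq:intro}, although the dual problem is not convex.

The error in \eqref{eq:intro} is additive.
The relative error therefore tends to zero when the durations of the sub-tasks are bounded below by a positive constant.
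For instantaneous sub-tasks, such as the targets of the unordered task in \cite{hirsch}, the formula says only that $T$ is sublinear in $N$.

~\\
\noindent\textbf{Notation:}
We write $[N]=\{1,\dots,N\}$, denote indicators by $\one\{\cdot\}$, and set $\inf\varnothing=\infty$.
The letter $C$ denotes constants that depend only on the parameters $\kappa$, $\nu$, and $b$ introduced below.
Its value may change between occurrences.

\section{Setup and Background}

\subsection{Dynamics and motions}
The system is
\begin{equation*}
    \dot\xs(t)=f(\xs(t),\us(t),\ds(t)),\qquad \xs(t)\in\R^n,
\end{equation*}
with measurable control $\us:[0,\infty)\to\mathcal U$ and measurable disturbance $\ds:[0,\infty)\to\mathcal D$.

\begin{assumption}\label{as:dyn}
The input sets $\mathcal U$ and $\mathcal D$ are non-empty and compact.
The map $f$ is continuous and, uniformly in the inputs, is locally Lipschitz and of at most linear growth in the state.
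\end{assumption}

A disturbance strategy $\delta$ maps controls to disturbances.
It is \textbf{non-anticipative} if, for every $t$, controls that agree a.e.\ on $[0,t]$ are sent to disturbances that agree a.e.\ on $[0,t]$.
The set of these strategies is $\Delta$.

Let $\mathrm X$ be the space of continuous paths $[0,\infty)\to\R^n$ with locally uniform convergence.
Let $\Mo(x,\delta)$ be the closure in $\mathrm X$ of the set of trajectories from $x$ generated by the pairs $(\us,\delta(\us))$.
This set is compact by Gr\"onwall's inequality and the Arzel\`a-Ascoli theorem.
In the spirit of \cite{krasovskii}, we call its elements \textbf{motions} and regard them as available to the controller.
This convention matches the non-negative values of HJR.
Indeed, for continuous $J:\mathrm X\to\R$, the value $\inf_\delta\sup_{\us}J$ at $x$ is non-negative iff, for every $\delta$, some motion in $\Mo(x,\delta)$ has $J\ge0$.

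\subsection{Sub-tasks and their operators}
Fix a non-empty compact \textbf{hand-over set} $\Omega\subset\R^n$.

\begin{definition}[Sub-task]
A \textbf{sub-task} is a closed set $\Gamma\subseteq\mathrm X\times[0,\infty)$ such that membership of $(\xs,s)$ depends only on $s$ and $\xs|_{[0,s]}$, and implies $\xs(0),\xs(s)\in\Omega$.
\end{definition}

We read $(\xs,s)\in\Gamma$ as ``$\xs$ performs the sub-task during $[0,s]$.''
Let $\cG$ be the set of lower semicontinuous functions $g:\Omega\to(-\infty,\infty]$.
For $g\in\cG$ and $x\in\Omega$, the operator of $\Gamma$ is defined by
\begin{equation}\label{eq:op}
    \cS g(x)=\sup_{\delta\in\Delta}\ \inf_{\substack{\xs\in\Mo(x,\delta),\ s\ge0\\ (\xs,s)\in\Gamma}}\big\{s+g(\xs(s))\big\}.
\end{equation}
Thus $\cS g$ is the guaranteed duration plus terminal cost.
It is infinite at states where the sub-task cannot be started.

Between sub-tasks, the system obeys a continuous constraint $q:\R^n\to\R$ with $q\ge0$ on $\Omega$.
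A \textbf{transit} is a pair $(\xs,s)$ with $\xs(0),\xs(s)\in\Omega$ and $q(\xs(t))\ge0$ for all $t\in[0,s]$.
The transits form a sub-task, whose operator we denote by $\cA$.
Let $\iota_y\in\cG$ equal $0$ at $y$ and $\infty$ elsewhere.
The two-way \textbf{steering time} is
\begin{equation*}
    \rho(x,y)=\max\{\cA\iota_y(x),\ \cA\iota_x(y)\}.
\end{equation*}

\begin{lemma}\label{lem:op}
Let Assumption \ref{as:dyn} hold, let $\cS$ be the operator of a sub-task, and let $g,g'\in\cG$.
\begin{itemize}
\item[(i)] The infimum in \eqref{eq:op} is attained when finite, and $\cS g\in\cG$.
\item[(ii)] We have $\cS g\ge\min g$ and $\cS(g+c)=\cS g+c$ for $c\in\R$. If $g\le g'$, then $\cS g\le\cS g'$.
\item[(iii)] We have $\cA g\le g$ and $\cA\cA g=\cA g$.
\item[(iv)] For all $x,y\in\Omega$, we have $\cA g(x)\le\rho(x,y)+\cA g(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is in Section \ref{sec:proof-op} of the appendix.
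\end{proof}

\subsection{Computing the operators with HJR}
By a \textbf{solve} we mean the computation of $\cS g$ for one sub-task (possibly the transit) and one function $g$.
For sequential reach-avoid sub-tasks, this is a standard HJR computation.

Such a sub-task has a closed start set $A\subseteq\Omega$, continuous targets $r_1,\dots,r_L$ with $\{r_L\ge0\}\subseteq\Omega$, and continuous constraints $q_1\le\dots\le q_L$.
It consists of the pairs $(\xs,s)$ with $\xs(0)\in A$ for which some times $0=s_0\le\dots\le s_L=s$ give
\begin{equation}\label{eq:sra}
    \min_{l\in[L]}\min\Big\{r_l(\xs(s_l)),\min_{t\in[s_{l-1},s_l]}q_l(\xs(t))\Big\}\ge0.
\end{equation}
Let $V_{\rm SRA}[r_1,q_1,\dots,r_L,q_L](x,t)$ be the value $\inf_\delta\sup_\us$ of the left side of \eqref{eq:sra}, maximized over $t=s_0\le\dots\le s_L\le0$, for the system started from $x$ at time $t$.
Here the targets may also depend on time.
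The case $L=1$ is the reach-avoid value $V_{\rm RA}$.
For continuous data with $q_1\le q_2$, Corollary 1 in \cite{hirsch} states that
\begin{align*}
    &V_{\rm SRA}[r_1,q_1,\dots,r_L,q_L]\\
    &\quad=V_{\rm RA}\big[\min\{r_1,V_{\rm SRA}[r_2,q_2,\dots,r_L,q_L]\},q_1\big].
\end{align*}

Given $g\in\cG$, add a constant so that $g\ge0$.
Let $\hat r(y,t)$ be continuous, and non-negative exactly on the closed set where $r_L(y)\ge0$ and $t+g(y)\le0$.
By time invariance and Lemma \ref{lem:op}(i), for $x\in A$ and $\theta\ge0$,
\begin{equation*}
    \cS g(x)\le\theta\iff V_{\rm SRA}[r_1,q_1,\dots,\hat r,q_L](x,-\theta)\ge0.
\end{equation*}
A solve therefore costs $L$ reach-avoid computations in the original state space.
For the transit it costs one.

\subsection{The sequencing game}
Fix $N$ sub-tasks with operators $\cS_1,\dots,\cS_N$.
We allow $[N]$ to be partitioned into \textbf{chains} of length at most $b$.
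The members of a chain must be performed in a given order, but different chains may be interleaved.
For $b=1$ the order is entirely free.

Each of the $N$ rounds of the game has two legs.
First the system makes a transit.
The controller then announces an unfinished sub-task with no unfinished predecessor, and performs it.
Before each leg the disturbance selects $\delta\in\Delta$, knowing the entire past, including the announcements.
The controller answers with a motion and a finishing time.
The cost is the total duration, and it is infinite if some leg cannot be completed.
Because sub-tasks are announced, they are never credited in hindsight, and no monotonicity condition is needed between the constraints of different sub-tasks.

Let $K^\circ$ be the set of elements of $K\subseteq[N]$ with no predecessor in $K$.
Define
\begin{equation}\label{eq:rec}
    T_\varnothing=0,\qquad T_K=\cA\Big[\min_{i\in K^\circ}\cS_iT_{K\setminus\{i\}}\Big],
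\end{equation}
and let $T=T_{[N]}$.
By backward induction over the legs, $T(x)$ is the value of the game from $x\in\Omega$.
That is, the controller can guarantee it, and the disturbance can force the cost above any smaller number.
When $b=1$ and each sub-task consists of being in a target, \eqref{eq:rec} is the minimum-time form of Algorithm 2 in \cite{hirsch}.

\begin{assumption}\label{as:steer}
There are $\tau,\kappa,\nu>0$ such that:
\begin{itemize}
\item[(a)] $\rho(x,y)\le\tau$ for all $x,y\in\Omega$;
\item[(b)] for each $i\in[N]$, some $y_i\in\Omega$ has $\cS_i0(y_i)\le\tau$;
\item[(c)] for each $\ep\in(0,1]$, there is $Z(\ep)\subseteq\Omega$ with $|Z(\ep)|\le\kappa\ep^{-\nu}$ such that every $x\in\Omega$ has $\rho(x,z)\le\ep\tau$ for some $z\in Z(\ep)$.
\end{itemize}
\end{assumption}

Beyond (b), nothing is assumed about what happens during a sub-task.
In particular, the disturbance may decide where it ends.

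\begin{remark}
For matched disturbances, (a) and (c) can be checked on a one-player system.
Let $f=f_0(x)+G(x)(u+d)$ with $f_0,G$ locally Lipschitz, and suppose $u_0-d\in\mathcal U$ for all $u_0\in\mathcal U_0$ and $d\in\mathcal D$.
Given $\delta$ and an input $\us_0$ with values in $\mathcal U_0$, define $\us(t)=\us_0(t)-\delta(\us)(t-h)$ successively on intervals of length $h$, using a fixed element of $\mathcal D$ on the first.
Then $\int_0^t(\us+\delta(\us)-\us_0)=O(h)$.
Letting $h\to0$, integration by parts and Gr\"onwall's inequality show that the undisturbed trajectory of $\us_0$ is a motion.

For example, let $\mathcal U_0$ contain a ball around $0$.
Then (a) and (c) hold with $\nu=n$ for $\dot x=u+d$ on a convex $\Omega$.
They also hold with $\nu=n$ for a double integrator whose constraint $q$ depends only on position, when $\Omega$ consists of the rest states over a convex set of positions.
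\end{remark}

\section{Decomposition Theorems}

\subsection{The value of the game}
In \eqref{eq:rec}, sub-task $i$ is solved with a different terminal cost for each set of remaining sub-tasks.
Our first theorem says that one terminal cost, shared by all sub-tasks, determines the value to leading order.

\begin{definition}[Potentials and prices]
A \textbf{potential} is a real-valued $\psi\in\cG$ with $\cA\psi=\psi$.
The set of potentials is $\Psi$.
The \textbf{price} of sub-task $i$ under $\psi$ is
\begin{equation*}
    m_i(\psi)=\inf_{x\in\Omega}\big\{\cS_i\psi(x)-\psi(x)\big\}.
\end{equation*}
We let $m(\psi)=\sum_{i=1}^Nm_i(\psi)$ and $m^*=\sup_{\psi\in\Psi}m(\psi)$.
\end{definition}

Informally, $\psi$ is a potential if the disturbance can keep every transit from lowering $\psi$ by more than the time spent.
The price is the guaranteed duration of a sub-task plus the change in $\psi$, from the most favorable start.

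\begin{theorem}\label{thm:value}
Let Assumptions \ref{as:dyn} and \ref{as:steer} hold.
For every $x\in\Omega$,
\begin{equation}\label{eq:value}
    m^*-\tau\ \le\ T(x)\ \le\ m^*+C\tau N^{1-\frac1{\nu+3}}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Section \ref{sec:proof-value} of the appendix.
\end{proof}

For a given $\psi$, the sum $m(\psi)$ takes $N$ independent solves, and neither orders nor subsets appear in it.
Since $m^*$ does not involve the chains either, precedence chains of bounded length have no effect on the leading term.

The substance of the theorem is the upper bound.
Because of the supremum over $\delta$, the prices need not be concave in $\psi$, so the bound is not an instance of linear programming duality.
We prove it by constructing a controller.

\subsection{A controller with polynomially many solves}
Algorithm \ref{alg} pretends that finishing sub-task $i$ earns the reward $\lambda-\omega_i$.
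The level $\lambda$ rises slowly, and the offset $\omega_i$ is drawn once, from a range much larger than $\tau$.
The potential $\psi$ estimates how much time must be invested before the rewards cover the costs.
If no state offers a profit, the level \emph{advances}.
Otherwise, if the estimate at the current state is too low, the potential is \emph{raised}.
In the remaining case, the controller \emph{executes} one round of the game.

\begin{algorithm}[t]
\caption{Sequencing with Random Offsets}\label{alg}
\begin{algorithmic}[1]
\Require $\ep\in(0,1]$, initial state $x\in\Omega$
\State For each chain $c$, draw $\xi_c$ uniformly from $[0,1/\ep]$, independently
\State For each $i$, set $\omega_i\gets\tau(\xi_c+4p_i)$, where $c$ is the chain of $i$ and $p_i$ is its number of predecessors
\State $K\gets[N]$, \ $\lambda\gets0$, \ $\psi\gets0$
\While{$K\ne\varnothing$}
  \State $g\gets\min_{i\in K}\{\cS_i\psi+\omega_i\}-\lambda$, \ $\phi\gets\cA g$
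  \If{$\phi\ge0$ on $\Omega$}\Comment{advance}
    \State Record $\phi$; \ $\lambda\gets\lambda+\ep\tau$; \ $\psi\gets0$
  \ElsIf{$\phi(x)>\psi(x)+\ep\tau$}\Comment{raise}
    \State $\psi\gets\max\{\phi,0\}$
  \Else\Comment{execute}
    \State Make a transit, of duration $s$ and ending at $y$, with $s+g(y)\le\phi(x)$
    \State Announce an $i\in K$ attaining the minimum in $g(y)$
    \State Perform it, with duration $s'$ and ending at $x'$, so that $s'+\psi(x')\le\cS_i\psi(y)$
    \State $K\gets K\setminus\{i\}$, \ $x\gets x'$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

By Lemma \ref{lem:op}(i), both legs of an execution are possible against every disturbance strategy.
They are the optimal plays of two single-task games.

\begin{theorem}\label{thm:control}
Let Assumptions \ref{as:dyn} and \ref{as:steer} hold, and let $\ep\in(0,1]$.
\begin{itemize}
\item[(i)] Algorithm \ref{alg} always performs all sub-tasks, in an order consistent with the chains, using at most $CN\ep^{-\nu-3}$ solves.
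\item[(ii)] With probability at least $1-\exp(-\ep^{-\nu})$, the offsets have the following property.
For every initial state in $\Omega$ and every behavior of the disturbance, the total duration is at most
\begin{equation}\label{eq:control}
    \max_j m(\phi_j)+C\tau\big(\ep N+\ep^{-\nu-2}\big),
\end{equation}
where $\phi_0,\phi_1,\ldots\in\Psi$ are the functions recorded in that play.
\end{itemize}
In particular, for $\ep=N^{-1/(\nu+3)}$ the algorithm uses at most $CN^2$ solves and, with the above probability, guarantees the duration $T(x)+C\tau N^{1-1/(\nu+3)}$ from every $x\in\Omega$.
\end{theorem}
\begin{proof}
Parts (i) and (ii) are proved in Section \ref{sec:proof-control} of the appendix.
The last statement follows from them and the lower bound in \eqref{eq:value}.
\end{proof}

Let us describe the role of the offsets.
At an advance, every unfinished sub-task satisfies $\omega_i+m_i(\phi)\ge\lambda$.
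The disturbance has much influence over which sub-tasks remain and which $\phi$ occurs.
However, for uniformly spread offsets and most levels, the \emph{number} of indices satisfying this inequality is nearly an affine function of $m(\phi)$, simultaneously for all potentials.
The bound $m(\phi)\le m^*$ therefore limits how many sub-tasks can survive each level, however often the disturbance changes its plan.

The guarantee holds even if the disturbance knows the offsets.
The algorithm never computes $T$ or $m^*$, yet each play produces a potential that certifies its near-optimality through \eqref{eq:value} and \eqref{eq:control}.
For fixed $\ep$, the number of solves is linear in $N$.
The solves take place between rounds, and their computing time is not counted in the duration.

\section{Using the decomposition theorems}

\subsection{Estimating the completion time in advance}
One often needs a deadline before the system starts.
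For a fixed accuracy per sub-task, linearly many solves suffice for this too, although the constant is exponential in the accuracy.

\begin{corollary}[Offline estimate]
Let Assumptions \ref{as:dyn} and \ref{as:steer} hold, and let $\ep\in(0,1]$.
With at most $(N+1)\exp(C\ep^{-\nu})$ solves, one can compute a number $\hat m$ such that, on $\Omega$,
\begin{equation*}
    \hat m-\tau\le T\le\hat m+C\tau\big(\ep N+\ep^{-\nu-2}\big).
\end{equation*}
\end{corollary}
\begin{proof}
Let $\hat m$ be the maximum of $m$ over the set $\cN$ of Lemma \ref{lem:net} in the appendix.
By \eqref{eq:price}, we have $m^*-2\ep\tau N\le\hat m\le m^*$.
Now use the lower bound in \eqref{eq:value} and Theorem \ref{thm:control}(ii).
\end{proof}

\subsection{Memoryless disturbances}
Exact play in generalized reachability games can require exponential memory of the adversary \cite{bose}.
In our setting, to leading order, the disturbance need not remember anything between legs.

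\begin{corollary}[Memoryless disturbance]
Let Assumptions \ref{as:dyn} and \ref{as:steer} hold.
The disturbance can force a duration of at least $T(x)-C\tau N^{1-1/(\nu+3)}$ while choosing its strategy for each leg from only the leg's initial state and the sub-task, if any, being performed.
\end{corollary}
\begin{proof}
Take $\psi\in\Psi$ with $m(\psi)\ge m^*-\tau$.
In a transit from $y$, the disturbance can ensure $s+\psi(\xs(s))\ge\psi(y)-\tau/N$.
In sub-task $i$, it can ensure $s+\psi(\xs(s))\ge\psi(y)+m_i(\psi)-\tau/N$.
Since $\psi$ oscillates by at most $\tau$, summing over the $2N$ legs gives a duration of at least $m^*-4\tau$.
Apply Theorem \ref{thm:value}.
\end{proof}

\subsection{The one-player case}
Let $\dot x=u$ with $\|u\|\le1$, let $\Omega$ be convex, and let sub-task $i$ be to travel from $a_i$ to $e_i$.
Then $\Psi$ is the set of $1$-Lipschitz functions, and $m_i(\psi)=\|a_i-e_i\|+\psi(e_i)-\psi(a_i)$.
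Kantorovich-Rubinstein duality gives
\begin{equation*}
    m^*=\sum_i\|a_i-e_i\|+\min_\sigma\sum_i\|e_i-a_{\sigma(i)}\|,
\end{equation*}
where $\sigma$ ranges over permutations.
This is the matching bound of \cite{treleaven}, so $m^*$ can be viewed as its two-player extension.

\section{Importance of adaptive ordering and of the covering condition}
Without a disturbance, some fixed order is optimal.
With one, every fixed order can be worse than Algorithm \ref{alg} by an arbitrarily large factor, even in the plane.

\begin{example}
Identify $\R^2$ with $\mathbb C$, write $x=e^{\ell+\mathrm i\vartheta}$, and let
\begin{equation*}
    \dot\ell=u_1,\qquad\dot\vartheta=u_2+\beta(\ell)d,
\end{equation*}
with $u\in[-1,1]^2$ and $d\in[0,1]$.
Here $\beta(\ell)=2\pi h^{-2}\min\{\max\{\ell,0\},h\}$ for a parameter $h>0$.
The equivalent equation $\dot x=(u_1+\mathrm i(u_2+\beta d))x$ satisfies Assumption \ref{as:dyn}.
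Let $\Omega$ be the unit circle with arc distance $\dist$, and let $q=1$.
Considering $u_1=0$ for one inequality and $d=0$ for the other gives $\cA g(x)=\min_y\{\dist(x,y)+g(y)\}$.
Hence $\rho=\dist$, and $\Psi$ is the set of $1$-Lipschitz functions.

Sub-task $i$ is to start in a closed set $A_i\subseteq\Omega$, reach $\{\ell\ge h\}$, and return to $\Omega$.
We claim that for $\psi\in\Psi$,
\begin{equation}\label{eq:circle}
    \max\psi\le\cS_i\psi\le\max\psi+2h\quad\text{on }A_i.
\end{equation}
Going out and back at full speed gives the upper bound.
For the lower bound, let $z$ maximize $\psi$, and let $\alpha\in[0,2\pi)$ be the angle from the start to $z$.
The disturbance plays $d=1$ until $\int_0^t\beta(\ell)=\alpha$, and $d=0$ afterwards.
Along every motion, $\vartheta(t)-\min\{\alpha,\int_0^t\beta(\ell)\}$ is then $1$-Lipschitz in $t$.
A motion that finishes at time $s$ has $\int_0^s\beta(\ell)\ge2\pi$, because $|\dot\ell|\le1$.
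Thus $\dist(\xs(s),z)\le s$, so $s+\psi(\xs(s))\ge\psi(z)$.

Now take $k\ge2$ disjoint open arcs of half-width $w=\pi/k$, let $2h=w/k$, and let $N$ be a multiple of $k$.
For each arc, let $N/k$ of the sets $A_i$ be its complement.
Take $b=1$.
Assumption \ref{as:steer} holds with $\tau=\pi$, $\kappa=2$, and $\nu=1$.
By \eqref{eq:circle}, we have $m_i(\psi)\le2h+\dist(z,A_i)$.
The point $z$ lies in at most one arc, so $m^*\le2wN/k$.
With high probability, Algorithm \ref{alg} therefore guarantees $2wN/k+O(N^{3/4})$.

By contrast, the best guarantee for a fixed order $i_1,\dots,i_N$ is $\cA\cS_{i_1}\cdots\cA\cS_{i_N}0$.
By \eqref{eq:circle}, we have $\cA\cS_i\psi\ge\dist(\cdot,A_i)+\max\psi$.
Each step thus raises the maximum by at least $w$, and the guarantee is at least $(N-1)w$ from every state.
As $N\to\infty$, every fixed order is worse by a factor of at least $k/2-o(1)$. \blackbox
\end{example}

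The exponent of the error must also approach $1$ as $\nu$ grows.

\begin{example}
Let $\dot x=u$ with $\|u\|_\infty\le1$, let $\Omega=[0,1]^n$, and let $q=1$.
Take the $N=k^n$ points of the grid $\{0,\frac1{k-1},\dots,1\}^n$, and let sub-task $i$ be to start at the $i$-th point and finish at once.
Assumption \ref{as:steer} holds with $\tau=1$, $\kappa=2^n$, and $\nu=n$.
All prices are zero, while $T\ge(N-1)/(k-1)$.
Hence $T-m^*\ge N^{1-1/\nu}$.
Taking $k=2$ and $n\to\infty$ gives $T-m^*\ge N-1$, so no sublinear bound holds without Assumption \ref{as:steer}(c). \blackbox
\end{example}

\begin{remark}
For integer $\nu$, the best exponent in \eqref{eq:value} therefore lies between $1-1/\nu$ and $1-1/(\nu+3)$.
We have not determined it.
\end{remark}

\appendix

\subsection{Proof of Lemma \ref{lem:op}}\label{sec:proof-op}
\begin{proof}
We use two standard consequences of Assumption \ref{as:dyn}.
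The trajectories from a bounded set of states form a relatively compact subset of $\mathrm X$.
Also, trajectories depend continuously on the initial state, uniformly in the input signals.

(i) Let $E$ be the set of pairs $(\xs,\theta)\in\mathrm X\times\R$ for which some $s$ has $(\xs,s)\in\Gamma$ and $s+g(\xs(s))\le\theta$.
Any such $s$ is at most $\theta-\min g$.
Since $\Gamma$ is closed and $g$ is lower semicontinuous, $E$ is closed.
Compactness of $\Mo(x,\delta)$ now gives attainment.
Hence $\cS g(x)\le\theta$ iff, for every $\delta$, some $\xs\in\Mo(x,\delta)$ has $(\xs,\theta)\in E$.

Suppose $x_k\to x$ and $\cS g(x_k)\le\theta$.
Fix $\delta$, and take $\xs_k\in\Mo(x_k,\delta)$ with $(\xs_k,\theta)\in E$.
A subsequence converges, and by continuous dependence its limit lies in $\Mo(x,\delta)$.
Thus $\cS g(x)\le\theta$, so $\cS g$ is lower semicontinuous.

(ii) These properties are immediate from \eqref{eq:op}.

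(iii) Transits of duration zero give $\cA g\le g$, and so $\cA\cA g\le\cA g$.
Conversely, suppose $\cA\cA g(x)\le\theta$, and fix $\delta$.
There is a transit $(\xs,s)$ with $\xs\in\Mo(x,\delta)$ whose end point $y$ has $\cA g(y)\le\theta-s$.
Let $\us_k$ be controls whose trajectories against $\delta$ converge to $\xs$.
Write $\us_k\oplus\vs$ for the control equal to $\us_k$ on $[0,s)$ and to $\vs(\cdot-s)$ afterwards.
The strategy $\delta_k(\vs)=\delta(\us_k\oplus\vs)(s+\cdot)$ is non-anticipative.

Let $E$ be the set above for the transit and $g$.
Choose $\ys_k\in\Mo(y,\delta_k)$ with $(\ys_k,\theta-s)\in E$.
Choose $\vs_k$ whose trajectory from $y$ against $\delta_k$ is within $1/k$ of $\ys_k$ on $[0,k]$.
Along a subsequence, $\ys_k\to\ys$ with $(\ys,\theta-s)\in E$.
By non-anticipativity and continuous dependence, the trajectories of $\us_k\oplus\vs_k$ against $\delta$ converge to the path that follows $\xs$ until time $s$ and then follows $\ys$.
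This path lies in $\Mo(x,\delta)$.
Two consecutive transits form a transit, so $\cA g(x)\le\theta$.

(iv) We may assume $\cA g(y)<\infty$.
Apply $\cA$ to the inequality $\cA g\le\iota_y+\cA g(y)$, and use (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:control}}\label{sec:proof-control}
We rescale time so that $\tau=1$.
By Lemma \ref{lem:op} and Assumption \ref{as:steer}(a), every $\psi\in\Psi$ satisfies
\begin{equation}\label{eq:lip}
    |\psi(x)-\psi(y)|\le\rho(x,y)\le1,
\end{equation}
and $\cA g\in\Psi$ whenever $g\in\cG$ is finite somewhere.
By Lemma \ref{lem:op}(ii) and (iii), $\Psi$ contains $0$ and is closed under adding constants and taking pairwise maxima.
Adding a constant does not change the prices.
Moreover, for $\psi,\psi'\in\Psi$,
\begin{equation}\label{eq:price}
    -1\le m_i(\psi)\le2,\quad|m_i(\psi)-m_i(\psi')|\le2\|\psi-\psi'\|_\infty.
\end{equation}
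The first two bounds follow from $\cS_i\psi\ge\min\psi$ and $\cS_i\psi(y_i)\le1+\sup\psi$.
The last holds because $\cS_i$ is monotone and commutes with constants.

We need two lemmas.
The first is the classical entropy bound for Lipschitz functions \cite{kolmogorov}, arranged so that the approximations are themselves potentials.

\begin{lemma}\label{lem:net}
There is a set $\cN\subseteq\Psi$ with $\log|\cN|\le C\ep^{-\nu}$ such that, up to an additive constant, every $\psi\in\Psi$ is uniformly within $\ep$ of an element of $\cN$.
This set can be computed with at most $\exp(C\ep^{-\nu})$ solves.
\end{lemma}
\begin{proof}
Let $k_0$ be the least integer with $2^{1-k_0}\le\ep$, and put $Z_k=Z(2^{-k})$.
For $k\ge1$, give each $z\in Z_k$ a parent $z'\in Z_{k-1}$ with $\rho(z,z')\le2^{1-k}$.
Consider the integer tables $a=(a_k(z))_{0\le k\le k_0,\,z\in Z_k}$ with
\begin{equation*}
    a_0(z)\in\{0,1\},\qquad a_k(z)-2a_{k-1}(z')\in\{-2,\dots,3\}.
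\end{equation*}
There are at most $6^{\sum_{k\le k_0}|Z_k|}\le\exp(C\ep^{-\nu})$ of them.
Let $g_a$ equal $2^{-k_0}a_{k_0}$ on $Z_{k_0}$ and $\infty$ elsewhere, and let $\cN$ consist of the functions $\cA g_a$.

Given $\psi\in\Psi$, normalize it to take values in $[0,1]$.
By \eqref{eq:lip}, $a_k(z)=\lfloor2^k\psi(z)\rfloor$ is one of the tables.
Since $g_a\ge\psi-2^{-k_0}$, we have $\cA g_a\ge\psi-2^{-k_0}$.
Given $x$, choose $z\in Z_{k_0}$ with $\rho(x,z)\le2^{-k_0}$.
Then $\cA g_a(x)\le2^{-k_0}+g_a(z)\le\psi(x)+2^{1-k_0}$.
\end{proof}

The second lemma is the only place where randomness is used.
Let $\bar\jmath=\lfloor\ep^{-2}+4b/\ep\rfloor$, so that
\begin{equation}\label{eq:levels}
    1\le\ep^2(\bar\jmath+1)\le1+5b\ep.
\end{equation}
For $\phi\in\Psi$ and $0\le j\le\bar\jmath$, let
\begin{equation*}
    n_j(\phi)=\big|\{i\in[N]:\omega_i+m_i(\phi)\ge j\ep\}\big|.
\end{equation*}

\begin{lemma}\label{lem:offsets}
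With probability at least $1-\exp(-\ep^{-\nu})$, all sequences $\phi_0,\dots,\phi_{\bar\jmath}\in\Psi$ simultaneously satisfy
\begin{equation*}
    \ep\sum_{j=0}^{\bar\jmath}n_j(\phi_j)-\sum_{i=1}^N\omega_i\le\max_jm(\phi_j)+C\big(\ep N+\ep^{-\nu-2}\big).
\end{equation*}
\end{lemma}
\begin{proof}
Fix $j$ and $\hat\phi\in\cN$.
Put $\mu_i=m_i(\hat\phi)+2\ep\in[-1,4]$ and
\begin{equation*}
    X_i=\one\{\omega_i+\mu_i\ge j\ep\}-\one\{\omega_i\ge j\ep\}.
\end{equation*}
The offset $\omega_i$ has density $\ep$ on $[4p_i,4p_i+1/\ep]$, where $0\le p_i\le b-1$.
Hence $\mathbb EX_i^2=\mathbb E|X_i|\le4\ep$.
If $4b\le j\ep\le1/\ep-1$, then $[j\ep-4,j\ep+1]$ lies in the range of every $\omega_i$, so $\mathbb EX_i=\ep\mu_i$.
Let $B$ be the set of the other indices $j\in\{0,\dots,\bar\jmath\}$.
Then $|B|\le C/\ep$, and in all cases
\begin{equation}\label{eq:mean}
    \mathbb EX_i\le\ep\mu_i+5\ep\one\{j\in B\}.
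\end{equation}

The sums $Y_c=\sum_{i\in c}X_i$ over the chains are independent.
They satisfy $|Y_c|\le b$ and, by Cauchy-Schwarz, $\sum_c\mathbb EY_c^2\le4b\ep N$.
Let $\gamma=\ep/b$.
Since $e^z\le1+z+z^2$ for $|z|\le1$,
\begin{equation*}
    \mathbb E\,e^{\gamma\sum_iX_i}\le\exp\Big(\gamma\sum_i\mathbb EX_i+4\gamma^2b\ep N\Big).
\end{equation*}
By Markov's inequality, for any $v>0$, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:dev}
    \sum_iX_i\le\sum_i\mathbb EX_i+4\ep^2N+bv/\ep.
\end{equation}
Take $v=\ep^{-\nu}+\log(|\cN|(\bar\jmath+1))$, which is at most $C\ep^{-\nu}$.
By a union bound, with the stated probability \eqref{eq:dev} holds for all pairs $(j,\hat\phi)$.
Assume that it does.

Given any $\phi_j\in\Psi$, choose $\hat\phi$ by Lemma \ref{lem:net}.
By \eqref{eq:price}, we have $m_i(\phi_j)\le\mu_i\le m_i(\phi_j)+4\ep$.
Together with \eqref{eq:mean} and \eqref{eq:dev}, this gives
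\begin{align*}
    n_j(\phi_j)&\le\sum_i\one\{\omega_i\ge j\ep\}+\sum_iX_i\\
    &\le\sum_i\one\{\omega_i\ge j\ep\}+\ep\,m(\phi_j)\\
    &\qquad+8\ep^2N+5\ep N\one\{j\in B\}+C\ep^{-\nu-1}.
\end{align*}
Multiply by $\ep$ and sum over $j$.
The first term contributes at most $\sum_i\omega_i+\ep N$.
By \eqref{eq:levels} and $m\le2N$, the second contributes at most $\max_jm(\phi_j)+10b\ep N$.
The last three contribute at most $C(\ep N+\ep^{-\nu-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}(i) and (ii)]
Steps 1 to 5 hold for every choice of offsets and every play.

\noindent[Step 1] We claim that in each iteration, once $\phi$ is computed,
\begin{equation}\label{eq:inv}
    \psi,\phi\in\Psi,\qquad0\le\psi\le1,\qquad\psi\le\max\{\phi,0\}.
\end{equation}
Whenever $\psi\in\Psi$, the function $g$ is finite at $y_i$ for each $i\in K$, so $\phi\in\Psi$.
The claim is then clear at the start and after an advance, because $\psi=0$.

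At a raise, $\phi$ is negative somewhere, so $\phi\le1$ by \eqref{eq:lip}.
The new potential $\psi'=\max\{\phi,0\}$ thus satisfies $\psi\le\psi'\le1$.
By monotonicity, the next function $\phi'$ satisfies $\phi'\ge\phi$, so $\psi'\le\max\{\phi',0\}$.
At an execution, $\psi$ is unchanged and $K$ shrinks, so again $\phi'\ge\phi$.

\noindent[Step 2] Consider an advance.
Here $\phi\ge0$, so $\psi\le\phi$ by \eqref{eq:inv}.
For each $i\in K$,
\begin{equation*}
    \phi\le g\le\cS_i\psi+\omega_i-\lambda\le\cS_i\phi+\omega_i-\lambda,
\end{equation*}
and therefore $\omega_i+m_i(\phi)\ge\lambda$.

Number the advances from $0$.
Advance $j$ takes place at $\lambda=j\ep$.
Let $K_j$ and $\phi_j$ be the values of $K$ and $\phi$ at that moment.
We have shown that
\begin{equation}\label{eq:count}
    |K_j|\le n_j(\phi_j).
\end{equation}
Since $K_j\ne\varnothing$, we also have $j\ep\le1/\ep+4(b-1)+2$, so indeed $j\le\bar\jmath$.
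The first iteration is an advance because $g\ge0$ there, so $\phi_0$ exists.

\noindent[Step 3] We bound the raises.
The \emph{size} of a raise is $\eta=\psi'(x)-\psi(x)>\ep$, where $x$ is the current state.
Let $Z=Z(\ep/4)$, and choose $z\in Z$ with $\rho(x,z)\le\ep/4$.
By \eqref{eq:lip},
\begin{equation*}
    \psi'(z)-\psi(z)\ge\eta-\ep/2\ge\eta/2.
\end{equation*}
While $\lambda$ is fixed, $\psi$ is pointwise non-decreasing, and $\sum_{z\in Z}\psi(z)$ stays in $[0,|Z|]$.
The raises at one level thus have total size at most $2|Z|$.
There are at most $\bar\jmath+2$ levels, so the total size $R$ of all raises satisfies
\begin{equation}\label{eq:raises}
    R\le2|Z|(\bar\jmath+2)\le C\ep^{-\nu-2}.
\end{equation}

It follows that there are at most $C\ep^{-\nu-3}$ raises and advances.
Every other iteration finishes a sub-task, so the algorithm ends after $N$ executions.
Each iteration uses one solve for $\cA$.
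The functions $\cS_i\psi$ are computed only at the start and after a raise or an advance.
This gives at most $CN\ep^{-\nu-3}$ solves.

\noindent[Step 4] We check that the chains are respected.
Suppose $i$ is announced while $k\in K$.
Using $0\le\psi\le1$, \eqref{eq:lip}, and Assumption \ref{as:steer}(b),
\begin{align*}
    \omega_i-\lambda&\le g(y)\le\phi(x)\le1+\phi(y_k)\\
    &\le1+g(y_k)\le3+\omega_k-\lambda.
\end{align*}
If $k$ preceded $i$ in a chain, we would have $\omega_i\ge\omega_k+4$, a contradiction.
This completes the proof of (i).

\noindent[Step 5] We bound the duration.
Let $\lambda(i)$ be the level at which sub-task $i$ is executed.
In that round,
\begin{equation*}
    s+s'+\psi(x')+\omega_i-\lambda(i)\le s+g(y)\le\phi(x)\le\psi(x)+\ep.
\end{equation*}
Follow the value of the current potential at the current state through the run.
It starts at $0$ and is never negative.
Advances do not increase it, and raises increase it by $R$ in total.
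Hence the differences $\psi(x)-\psi(x')$ sum to at most $R$ over all executions.
The total duration is therefore at most
\begin{equation}\label{eq:total}
    \sum_i\lambda(i)-\sum_i\omega_i+\ep N+R.
\end{equation}

\noindent[Step 6] The number $\lambda(i)/\ep$ counts the advances $j$ with $i\in K_j$.
Put $\phi_j=\phi_0$ for those $j\le\bar\jmath$ at which no advance takes place.
By \eqref{eq:count},
\begin{equation*}
    \sum_i\lambda(i)=\ep\sum_{\text{advances }j}|K_j|\le\ep\sum_{j=0}^{\bar\jmath}n_j(\phi_j).
\end{equation*}
The event in Lemma \ref{lem:offsets} covers all sequences of potentials, including those that depend on the offsets and on the play.
On this event, \eqref{eq:raises} and \eqref{eq:total} give \eqref{eq:control}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}\label{sec:proof-value}
\begin{proof}
(Lower bound) Fix $\psi\in\Psi$.
We show by induction on $|K|$ that
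\begin{equation*}
    T_K\ge\psi-\sup\psi+\sum_{i\in K}m_i(\psi).
\end{equation*}
This is clear for $K=\varnothing$.
For $i\in K$, the inductive hypothesis and Lemma \ref{lem:op}(ii) give
\begin{align*}
    \cS_iT_{K\setminus\{i\}}&\ge\cS_i\psi-\sup\psi+\sum_{k\in K\setminus\{i\}}m_k(\psi)\\
    &\ge\psi-\sup\psi+\sum_{k\in K}m_k(\psi).
\end{align*}
Take the minimum over $i\in K^\circ$ and apply $\cA$, using $\cA\psi=\psi$.
This completes the induction.
Since $\psi-\sup\psi\ge-\tau$, we obtain $T\ge m(\psi)-\tau$ for every $\psi\in\Psi$.

(Upper bound) Take $\ep=N^{-1/(\nu+3)}$.
The event in Theorem \ref{thm:control}(ii) has positive probability, so we may fix offsets in it.
With these offsets, Algorithm \ref{alg} is a legal controller whose cost in every play is at most $m^*+C\tau N^{1-1/(\nu+3)}$.
The value $T(x)$ of the game cannot exceed this number.
\end{proof}

\end{document}
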